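# Exact Limits to Graded Information Transfer under Gating Jitter in Mean-Field Synfire-Gated Synfire Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

In a synfire-gated synfire chain (SGSC), one feedforward network supplies pulses that allow a second network to pass a graded amplitude from layer to layer. The delays between pulses fluctuate, and the resulting amplitude errors accumulate. Overlap between pulses has been proposed as a source of robustness. Here, we determine how much robustness a given overlap can provide. We use the threshold-linear mean-field model with one synaptic timescale, $\tau$, and take independent, identically distributed gating delays as the only noise. Optimizing over the number of populations, the synaptic weights and the placement of pulses within a window of fixed length, we find the best signal-to-noise ratio exactly, for every depth and delay distribution. For linear circuits it is given by a longest-run probability. For bounded jitter of small standard deviation $\sigma$ and a fixed, non-integer overlap $\eta$, it follows that the signal can exceed the noise for asymptotically $(\ln 2)(\tau/\sigma)^{2\lceil\eta\rceil}$ layers. An explicit excitatory circuit with $\lceil\eta\rceil$ populations per layer reaches this order. The standard SGSC, at any fixed overlap, is limited to $O(\sigma^{-4})$ layers. Circuits that exploit rectification obey a different exact law. When the window is longer than the largest delay, sufficiently large circuits of this kind make the error arbitrarily small at any prescribed depth.

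## Introduction

Coherent activity is thought to regulate communication in the brain by determining when a population responds to its input [1]. Synfire chains give a concrete model of such activity, but their volleys converge to a fixed size or die out, so the size of a volley cannot represent a continuous quantity [2].

Sornborger, Wang and Tao showed that a graded amplitude can be transferred exactly, in mean field, when successive layers are gated by pulses [3]. They then allowed pulses of length $T$, offset by $T_0$, to overlap [4]. They computed the coupling, $S_{exact}$, that preserves the amplitude, and observed that it flattens as the overlap $\eta=T/T_0$ grows. From this, and from twelve-layer simulations, they argued that overlap protects against timing errors. Later studies examined Fokker–Planck dynamics [5] and mutual information [6] in pulse-gated chains.

The pulses of an SGSC are themselves produced by a chain, so an error in one delay displaces every later pulse. This raises a question that, to our knowledge, has not been asked. Given the overlap and the statistics of the delays, through how many layers can the best pulse-gated circuit carry an amplitude?

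Related problems arise elsewhere. Composite pulses cancel a repeated, systematic control error to arbitrary order in quantum systems [7], and nonlinear post-processing reduces the effect of jitter on sampled signals [8]. In our problem a new error occurs at each layer, and any correction must be made by populations that are gated by the same faulty clock.

Here, we answer the question in the mean-field model of [4] with independent, identically distributed delays, both for linear and for rectified circuits. We then construct a small excitatory circuit whose depth has the optimal linear order for small jitter at non-integer overlap. Finally, we show that the standard chain gains little from overlap. Its first-order sensitivity to the delay vanishes at one value of $\eta$ if $T_0<\tau$, and at none otherwise.

The main proof combines Hoeffding's orthogonal decomposition [9] with the decomposition of a single random time by successive censoring, familiar from survival analysis [10]. The passage from the exact formula to asymptotics uses classical arguments for runs and ruin probabilities [11].

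## Results

We consider $n$ successive transfers. The gating delays $d_1,\dots,d_n$ are independent copies of a positive, non-constant random variable $d$, and $t_j=d_1+\dots+d_j$. Layer $j$ may contain any finite number of populations. Each receives a square pulse at a fixed position inside the window $[t_j-T,t_j]$. We call $t_j-t$ the *lead* of time $t$ in layer $j$.

A *rectified* circuit has the threshold-linear activity function of [4]. A *linear* circuit has the rectifier removed. Linear circuits include all excitatory circuits and the active linear maps of [4] (see Materials and Methods).

An input amplitude $A>0$ produces an output $AZ$, where the gain $Z$ depends on the delays. We measure accuracy by the fidelity
$$
F=\frac{(\mathbb EZ)^2}{\mathbb EZ^2}=\frac{\mathrm{SNR}^2}{1+\mathrm{SNR}^2},
$$
where SNR is the ratio of the mean output to its standard deviation. Let $F_n^{lin}(T)$ and $F_n^{rect}(T)$ be the suprema of $F$ over the two classes of circuits.

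The delay distribution enters the answer through a random variable $U\ge0$, defined by
$$
\Pr(U\le u)=\Pr(d\le u)+\frac{\big(\mathbb E[e^{-d/\tau};\,d>u]\big)^2}{\mathbb E[e^{-2d/\tau};\,d>u]},\qquad u\ge0, \tag{1}
$$
with $0/0=0$. In Appendix 1 we check that this is a distribution function. In particular,
$$
\kappa\equiv\Pr(U>0)=\frac{\operatorname{Var}(e^{-d/\tau})}{\mathbb E e^{-2d/\tau}}\in(0,1).
$$
For a non-negative sequence $\mathbf u$, let $R(\mathbf u)$ be the largest sum of a block of consecutive positive entries, with $R(\mathbf 0)=0$.

**Theorem 1.** *Let $U_1,\dots,U_n$ be independent copies of $U$. For every $n\ge1$ and $T>0$,*
$$
F_n^{lin}(T)=\Pr\big(R(U_1,\dots,U_n)<T\big),\qquad
F_n^{rect}(T)=\Pr\big(\max_jU_j<T\big).
$$

The *depth* of a family of circuits is the largest $n$ for which $F\ge1/2$, that is, $\mathrm{SNR}\ge1$. We write $L$ for the largest $n$ with $F_n^{lin}(T)\ge1/2$. By *small jitter* we mean that $d=T_0+\sigma\xi$ and $\sigma\to0$, where $T$, $T_0$ and $\tau$ are fixed and $\xi$ is a fixed, bounded variable with mean $0$ and variance $1$.

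**Corollary.** *Suppose that $0<a\le d\le b$.*

1. *If $(k-1)b<T\le ka$ for an integer $k\ge1$, then $F_n^{lin}(T)$ is the probability that $n$ tosses of a coin with heads probability $\kappa$ contain no $k$ consecutive heads.*
2. *For small jitter and non-integer $\eta=T/T_0$,*
$$
L\sim(\ln2)\,(\tau/\sigma)^{2\lceil\eta\rceil}.
$$
3. *For a fixed delay distribution, $Le^{-\gamma T}$ stays between positive constants as $T\to\infty$, where $\gamma>0$ solves $\mathbb E[e^{\gamma U};\,U>0]=1$.*
4. *If $T>b$, then $F_n^{rect}(T)=1$ for every $n$.*

Thus each additional unit of overlap allows a linear circuit to cancel one more order of jitter, and no choice of weights or pulses does better.

The suprema in Theorem 1 allow very large circuits, but the order in part 2 can be reached with a small one. Suppose the delays lie in $[a,b]$, with $a>0$. Let $\delta=b-a$, and choose $0<w\le\min(a,\delta)$. The *ladder circuit* has populations $i=0,\dots,k-1$ in each layer.

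- Population $i$ is gated at leads $[ia,\ ib+w]$.
- For $i<k-1$, population $i$ excites population $i+1$ of the next layer with weight $e^{a/\tau}$.
- Every population excites population $0$ of the next layer with weight $e^{a/\tau}/(e^{w/\tau}-1)$.

The amplitude in a layer is its spike count (its integrated rate), with population $i$ weighted by $e^{-ia/\tau}$. The input is a rate proportional to $e^{-t/\tau}$ during the pulse of population $0$, with count $A$. The window has length $T=(k-1)b+w$.

**Theorem 2.** *Let $k\ge2$ and $\varepsilon=(e\delta/\tau)^k$. For every sequence of delays in $[a,b]$, the ladder circuit satisfies*
$$
1-n\varepsilon\le Z\le1.
$$
*If the delays are independent and $e\delta/\tau\le1/4$, then $F\ge\exp(-16nk^2\varepsilon^2)$.*

When a gate is late, population $0$ loses signal through synaptic decay. The other populations fire for longer, and their weighted count makes up the loss exactly. An error remains only when this correction must be passed on $k$ times in succession.

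For small jitter and non-integer $\eta>1$, the ladder with $k=\lceil\eta\rceil$ fits in the window and has depth of the optimal order, $\sigma^{-2k}$. The first bound in Theorem 2 needs no statistical assumption. For example, with $\tau=5$ ms and arbitrary delays between $3.8$ and $4.2$ ms, six populations per layer preserve the amplitude to within $1\%$ over $90$ transfers.

We now turn to the *standard chain* of [4]. It has one population per layer, a pulse that fills the window, and coupling $S>0$. We fix non-negative, non-zero input and readout profiles. The first-order sensitivity of its gain per layer to the delay is
$$
\chi=-\,\partial\ln S_{exact}/\partial T_0\qquad(T\text{ fixed}).
$$

**Theorem 3.** *For the standard chain,*
$$
\chi=\frac{\Theta(\eta)}{T_0}-\frac1\tau,
$$
*where $\Theta$ is continuous, vanishes for $\eta\le1$, and increases strictly to the limit $1$ on $[1,\infty)$. Hence $\chi$ vanishes at exactly one overlap if $T_0<\tau$, and at none if $T_0\ge\tau$. For small jitter, the depth is $O(\sigma^{-2})$ if $\chi\ne0$ and $O(\sigma^{-4})$ if $\chi=0$.*

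## Discussion

Our results support the proposal that overlap is a resource for robust transfer, and show that its value depends on the circuit. For small jitter at $\eta=2.5$, the standard chain has depth $O(\sigma^{-2})$, or $O(\sigma^{-4})$ if its speed is specially tuned. Three excitatory populations per layer, gated within the same window, reach order $\sigma^{-6}$. No linear circuit reaches a higher order.

The flatness of $S_{exact}(\eta)$ found in [4] expresses insensitivity to pulse length. Sensitivity to the delay behaves differently, and tends to $1/T_0-1/\tau$ at large overlap. Numerically, the matching conditions of [4] give $\Theta(2.5)\approx0.53$. This is close to the ratio $T_0/\tau=0.6$ in their Fig. 2, so that example lies near the point of cancellation. A related stationary point, for abutting pulses with $T=T_0$ varied together, was noted in [3].

Rectification changes the limit because it lets a population ignore a correction signal until the main signal has arrived. The correction can then be absorbed after one layer. In a linear circuit, corrections generate further corrections at ever larger leads, until they leave the window.

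These conclusions concern a feedforward mean-field model with one synaptic timescale. Weights, and the timing of pulses within each window, are assumed exact, and finite-size noise is absent. We have not determined how many populations a rectified circuit needs for a given accuracy, or whether the standard chain attains order $\sigma^{-4}$ when $\chi=0$.

## Materials and Methods

### The Mean-Field Circuit

Let $t_0=0$. For $j=1,\dots,n$, the vectors of currents and firing rates obey
$$
\tau\frac{d}{dt}\mathbf I_j=-\mathbf I_j+K_j\mathbf m_{j-1},\qquad
\mathbf m_j(t)=P_j(t-t_j)\,[\mathbf I_j(t)]^+ . \tag{2}
$$
Currents vanish before input arrives. The connectivity $K_j$ is any real matrix. The gating matrix $P_j$ is diagonal, and each diagonal entry is the indicator of a subinterval of $[-T,0]$. As in [4], a pulse cancels the firing threshold and ungated populations are assumed to remain below threshold.

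The input is $\mathbf m_0(t)=A\boldsymbol\mu(t)$, where $\boldsymbol\mu$ is bounded, non-negative and supported in $[-T,0]$. The output is
$$
AZ=\int\mathbf c(t-t_n)\cdot\mathbf m_n(t)\,dt,
$$
with $\mathbf c$ bounded. A circuit is a choice of layer sizes and of $K_j,P_j,\boldsymbol\mu,\mathbf c$. It may depend on $n$ and on the distribution of $d$, but not on the realized delays. For each circuit, $Z$ is bounded. We set $F=0$ if $Z=0$ almost surely.

### Linear Circuits

In a linear circuit, $[\mathbf I_j]^+$ is replaced by $\mathbf I_j$. If all weights are non-negative, this changes nothing. A general linear circuit can be realized within (2) by pairs of populations carrying $[I]^+$ and $[-I]^+$, the device used for signed Hadamard coefficients in [4].

In the Appendices, time is measured in units of $\tau$.

## Appendices

### Appendix 1: The Optimal Fidelity

#### A Single Delay

We work in $L^2$ of the distribution of $d$. For $u\ge0$, put $f_u(d)=e^{-d}\mathbf 1[d>u]$. Let $H_u$ be the closed subspace of functions that are proportional to $e^{-d}$ on $\{d>u\}$. These spaces increase with $u$.

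The functions $f_s$, $0\le s\le u$, span a dense subspace of $H_u$. Indeed, suppose $g\in H_u$ is orthogonal to all of them. Then $\mathbb E[ge^{-d};\,s<d\le u]=0$ for all $s\in[0,u]$, so $g=0$ almost surely on $\{d\le u\}$. Hence $g$ is a multiple of $f_u$, and is zero.

The orthogonal projection of the constant $1$ onto $H_u$ is
$$
\Pi_u1=\mathbf 1[d\le u]+C_uf_u,\qquad
C_u=\frac{\mathbb E[e^{-d};\,d>u]}{\mathbb E[e^{-2d};\,d>u]}\ge e^u. \tag{3}
$$
If $\Pr(d>u)=0$, we set $C_u=e^u$. The right side of (1) equals $\|\Pi_u1\|^2$, so it is non-decreasing and lies between $\Pr(d\le u)$ and $1$. It is right-continuous by dominated convergence. It is therefore a distribution function.

#### The Gains of Linear Circuits

We now work in $L^2$ of the joint distribution of the delays. Write $f_{\mathbf u}=\prod_jf_{u_j}(d_j)$, and let $\mathcal V$ be the closed span of the $f_{\mathbf u}$ with $R(\mathbf u)<T$. We claim that the gains of linear circuits form a dense subspace of $\mathcal V$.

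They form a vector space, because circuits can be run in parallel and their readouts combined. Firing at lead $y_{j-1}$ in layer $j-1$ contributes to the current at lead $y_j$ in layer $j$ with the factor
$$
e^{-(d_j-y_j+y_{j-1})}\,\mathbf 1[d_j>y_j-y_{j-1}].
$$
Integrating (2) layer by layer gives
$$
Z=\int_{(0,T)^{n+1}}\omega(\mathbf y)\,f_{\mathbf u(\mathbf y)}\,d\mathbf y,
\qquad u_j(\mathbf y)=[y_j-y_{j-1}]^+,
$$
where $\omega$ is bounded and independent of the delays. A sum of consecutive positive $u_j$ telescopes to a difference of two leads, so $R(\mathbf u(\mathbf y))<T$. By Fubini's theorem, every function orthogonal to $\mathcal V$ is orthogonal to $Z$. Thus $Z\in\mathcal V$.

Conversely, let $R(\mathbf u)<T$. Set $y_0=0$. Put $y_j=y_{j-1}+u_j$ if $u_j>0$, and $y_j=0$ otherwise. Then $0\le y_j<T$. Take one population per layer, active at leads $[y_j+2jw,\ y_j+(2j+1)w]$. These intervals fit in the windows for small $w$.

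Successive leads differ by $y_j-y_{j-1}$ plus a number in $[w,3w]$. With the input rate, weights and readout all equal to $1/w$, the gain converges boundedly and pointwise to a positive multiple of $f_{\mathbf u}$ as $w\downarrow0$. This proves the claim.

Since $F=\langle Z,1\rangle^2/\|Z\|^2$, it follows that
$$
F_n^{lin}(T)=\|\Pi_{\mathcal V}1\|^2. \tag{4}
$$

#### Evaluation of the Projection

Take a finite grid $\Gamma=\{0=s_0<\dots<s_N=T\}$. Put $D_0=H_0$ and $D_i=H_{s_i}\ominus H_{s_{i-1}}$. The projection of $1$ onto $D_0$ has squared norm $\Pr(U=0)$. For $i\ge1$, its projection onto $D_i$ has squared norm $\Pr(s_{i-1}<U\le s_i)$. Define the orthogonal sum
$$
\mathcal V_\Gamma=\bigoplus_{R(s_{i_1},\dots,s_{i_n})<T}D_{i_1}\otimes\dots\otimes D_{i_n}.
$$
Because $R$ is non-decreasing in each coordinate, $\mathcal V_\Gamma$ is also the sum of the spaces $H_{u_1}\otimes\dots\otimes H_{u_n}$ with $\mathbf u\in\Gamma^n$ and $R(\mathbf u)<T$. Each such space is the closed span of the $f_{\mathbf v}$ with $0\le v_j\le u_j$. Hence the $\mathcal V_\Gamma$ lie in $\mathcal V$, increase under refinement, and have dense union in $\mathcal V$. The right side of (4) is therefore the supremum over $\Gamma$ of
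$$
\|\Pi_{\mathcal V_\Gamma}1\|^2=\Pr\big(R(\mathbf U^\Gamma)<T\big).
$$
Here $U_j^\Gamma$ is $U_j$ rounded up to the grid, or $\infty$ if $U_j>T$.

Rounding preserves zeros and cannot decrease $R$. On the event $R(\mathbf U)<T$, it increases $R$ by at most $n$ times the mesh. The supremum is thus $\Pr(R(\mathbf U)<T)$, which is the first formula of Theorem 1.

#### Rectified Circuits

If $d_j\ge T$, layer $j-1$ stops firing before the window of layer $j$ opens. At a given lead, the currents of layer $j$ then depend on $d_j$ only through a common factor $e^{-d_j}$. The rectifier is positively homogeneous, so this factor passes to the output.

Thus, in each variable separately, $Z$ belongs to the space of functions proportional to $e^{-d}$ on $\{d\ge T\}$. It therefore lies in the $n$-fold tensor power of that space. As in (3), the projection of $1$ onto that space has squared norm given by (1) with $d<T$ and $d\ge T$ in place of $d\le u$ and $d>u$. This equals $\Pr(U<T)$. The Cauchy–Schwarz inequality gives $F\le\Pr(U<T)^n$.

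For the converse, fix $0<u<T$ and a grid $0=s_0<\dots<s_N=u$. Let $g=e^{s_i}$ on $(s_i,s_{i+1}]$ and $g=C_u$ on $(u,\infty)$. Then
$$
g(d)=1+\sum_{i=1}^N\beta_i\mathbf 1[d>s_i],\qquad \beta_i\ge0,\qquad 1+\sum_i\beta_i=C_u.
$$
We construct circuits whose gains tend to $\prod_je^{-d_j}g(d_j)$.

Each layer has a main population, gated at leads $[0,w]$. For each $i=1,\dots,N$, it also has a pair of populations, both gated at leads $[s_i+w,s_i+2w]$. Call $w^{-1}\int_{-\infty}^te^sm(s)\,ds$ the *accumulated output* of a population with rate $m$. By (2), weights can be chosen so that $e^tI(t)$ is any prescribed linear combination of accumulated outputs from the preceding layer.

Let $X_j(t)$ be the accumulated output of the main population of layer $j$. Let $Y_j(t)$ be the sum over $i$ of $\beta_i$ times the accumulated output of the first member of pair $i$ minus that of the second. In layer $0$ only the main population fires, with $X_0(\infty)=1$. In layer $j\ge1$, choose the weights so that:

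- the main population and the first member of each pair have $e^tI=X_{j-1}+Y_{j-1}$;
- the second member of each pair has $e^tI=X_{j-1}+Y_{j-1}-C_uX_{j-1}$.

If $X_{j-1}$ and $Y_{j-1}$ are non-negative, then while a pair is gated, $e^t$ times the difference of its rates is
$$
\min(X_{j-1}+Y_{j-1},\ C_uX_{j-1})\ge0. \tag{5}
$$
By induction, $X_j$ and $Y_j$ are non-negative and non-decreasing. Also, $W_j=X_j(\infty)+Y_j(\infty)$ satisfies $W_j\le C_uW_{j-1}$.

Fix the delays and take $w$ sufficiently small. Each main pulse starts after the preceding window closes, so $X_j(\infty)=W_{j-1}$. Hence $W_j\le C_uX_j(\infty)$, which also holds for $j=0$.

If $d_j\le s_i$, the pulse of pair $i$ ends no later than the preceding main pulse starts, and (5) is zero. If $d_j>s_i$, it starts after the preceding window closes, and (5) equals $W_{j-1}$. Therefore $W_j=g(d_j)W_{j-1}$.

The readout $Z=e^{-t_n}W_n$ has the permitted form and is bounded by $C_u^n$. As $w\downarrow0$, it converges in $L^2$ to $\prod_je^{-d_j}g(d_j)$. As the grid is refined, $e^{-d}g(d)$ converges uniformly to $\Pi_u1$, whose fidelity is $\Pr(U\le u)$. So $F_n^{rect}(T)\ge\Pr(U\le u)^n$. Letting $u\uparrow T$ completes the proof of Theorem 1. ∎

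#### Proof of the Corollary

By (1), $U\in\{0\}\cup[a,b]$ almost surely. Parts 1 and 4 follow at once.

Cut an infinite sequence $U_1,U_2,\dots$ after each zero. The sums $V_1,V_2,\dots$ of the pieces are independent and identically distributed. Put $q=\Pr(V_1\ge T)$, and let $N$ be the number of zeros among the first $n$ terms. Then
$$
\{V_1,\dots,V_{N+1}<T\}\subset\{R(U_1,\dots,U_n)<T\}\subset\{V_1,\dots,V_N<T\}.
$$
Suppose that $q\to0$ and $n(1-\kappa)q\to x>0$. Chebyshev's inequality gives $N/(n(1-\kappa))\to1$ in probability. The inclusions then give $F_n^{lin}\to e^{-x}$. Since $F_n^{lin}$ is non-increasing in $n$,
$$
L\sim\frac{\ln2}{(1-\kappa)q}\qquad(q\to0). \tag{6}
$$
In part 2, the condition of part 1 holds with $k=\lceil\eta\rceil$ for small $\sigma$. So $q=\kappa^k$, and $\kappa\sim\sigma^2$.

In part 3, consider a random walk whose steps have the distribution $e^{\gamma u}\mathbf 1[u>0]\Pr(U\in du)$. Let $\Sigma\in[T,T+b]$ be its first partial sum that is at least $T$. A change of measure gives $q=\mathbb Ee^{-\gamma\Sigma}$. Thus $e^{-\gamma(T+b)}\le q\le e^{-\gamma T}$, and (6) applies. ∎

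### Appendix 2: The Ladder Circuit

#### Conservation of the Weighted Count

Fix the delays. Consider one unit of weighted count emitted by population $i$ at lead $y\in[ia,ib+w]$. It reaches the next layer at lead
$$
z=y+d\in[(i+1)a,\ (i+1)b+w].
$$
This is inside the pulse of population $i+1$, if that population exists. Since $z\ge a\ge w$, it is no later than the start of the pulse of population $0$.

By (2), population $i+1$ emits weighted count with density $e^{-(z-y')}$ at leads $y'\in[(i+1)a,z]$. Its total is $1-e^{(i+1)a-z}$. Population $0$ emits with density
$$
e^{(i+1)a-z}\,\frac{e^{y'}}{e^w-1},\qquad 0\le y'\le w.
$$
Its total is $e^{(i+1)a-z}$. The two totals add to one.

The weighted rates therefore give the distribution of a token that moves as follows. At each transfer it draws an independent exponential variable $\zeta$ of mean one. If $z-\zeta\ge(i+1)a$, it *climbs* to population $i+1$ at lead $z-\zeta$. Otherwise it *returns* to population $0$, with a fresh lead of density $e^{y'}/(e^w-1)$. This is also the input density. A token that climbs from population $k-1$ is lost. If $Q_j$ is the probability of survival through layer $j$, then $Z=Q_n$.

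Let $q_{j,l}$ be the probability that a token starting afresh in population $0$ of layer $j$ climbs $l$ times in succession, with $q_{j,0}=1$. This event requires $\zeta_1+\dots+\zeta_l\le w+l\delta$. The joint density of these variables is at most one, so
$$
q_{j,l}\le\frac{((l+1)\delta)^l}{l!}\le(e\delta)^l. \tag{7}
$$
We used $(l+1)^l/l!=\prod_{i=1}^l(1+1/i)^i\le e^l$.

A token lost at layer $j$ was in population $0$ at layer $j-k$. With $Q_j=1$ for $j<k$, including negative $j$, we obtain
$$
0\le Q_{j-1}-Q_j\le\varepsilon Q_{j-k}. \tag{8}
$$
Summing gives $1-n\varepsilon\le Z\le1$.

#### The Influence of One Delay

Assume $e\delta\le1/4$ and put $\beta=3\varepsilon$. Since $k\ge2$,
$$
\beta\le\tfrac3{16},\qquad k\varepsilon\le\tfrac18,\qquad (1-\beta)^{k-1}\ge1-3(k-1)4^{-k}\ge\tfrac{13}{16}.
$$
Induction in (8) gives $Q_j\ge(1-\beta)Q_{j-1}$. Hence $Q_{j-l}\le\frac{16}{13}Q_{j-1}$ for $1\le l\le k$.

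Let $h_j$ be the probability of survival through layer $n$ for a token starting afresh in population $0$ of layer $j$. Set $h_j=1$ for all $j>n-k$. For $j\le n-k$, conditioning on the next return gives $h_j=\sum_{l=1}^k(q_{j,l-1}-q_{j,l})h_{j+l}$. Equivalently,
$$
h_j-h_{j+1}=\sum_{l=1}^{k-1}q_{j,l}(h_{j+l+1}-h_{j+l})-q_{j,k}h_{j+k}.
$$
We claim that $|h_j-h_{j+1}|\le\beta h_{j+1}$. If this holds at all larger indices, then $h_{j+l}\le\frac{16}{13}h_{j+1}$ for $1\le l\le k$. By (7), $\sum_{l=1}^{k-1}q_{j,l}\le1/3$. Therefore
$$
|h_j-h_{j+1}|\le\tfrac{16}{13}\big(\tfrac\beta3+\varepsilon\big)h_{j+1}\le\beta h_{j+1},
$$
and the claim follows by backward induction.

Fix $j\in\{1,\dots,n\}$. A token alive at layer $j-1$ is lost, returns, or reaches layer $n$ within $k$ transfers. Stopping at the first of these events gives
$$
Z=(Q_{j-1}-D)\,\bar h.
$$
Here $\bar h$ is a convex combination of $h_j,\dots,h_{j+k-1}$, and $D$ is the probability of being alive at layer $j-1$ and stopping by loss. By (8),
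$$
0\le D\le\varepsilon\sum_{l=1}^kQ_{j-l}\le\tfrac{16}{13}k\varepsilon\,Q_{j-1}.
$$
By the claim, $\bar h/h_j$ lies between $(1+\beta)^{-(k-1)}$ and $(1-\beta)^{-(k-1)}$. Neither $Q_{j-1}$ nor $h_j$ depends on $d_j$. Changing $d_j$ alone therefore changes $\ln Z$ by at most
$$
(k-1)\ln\frac{1+\beta}{1-\beta}-\ln\big(1-\tfrac{16}{13}k\varepsilon\big)\le6.3k\varepsilon+1.5k\varepsilon\le8k\varepsilon.
$$

#### The Second Moment

If $0<m\le X\le me^s$, the inequality $\mathbb E(X-m)(me^s-X)\ge0$ gives the Kantorovich bound
$$
\mathbb EX^2\le\cosh^2(s/2)\,(\mathbb EX)^2\le e^{s^2/4}(\mathbb EX)^2.
$$
Let $M_j=\mathbb E[Z\mid d_1,\dots,d_j]$. By independence, changing $d_j$ changes $M_j$ by a factor of at most $e^{8k\varepsilon}$. Hence
$$
\mathbb E[M_j^2\mid d_1,\dots,d_{j-1}]\le e^{16k^2\varepsilon^2}M_{j-1}^2.
$$
Iterating proves Theorem 2. ∎

### Appendix 3: The Standard Chain

#### The Invariant Waveform

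Let $x\in[0,T]$ be the time since pulse onset, and put $v_j(x)=e^xm_j(t_j-T+x)$. Equation (2) becomes $v_j=SB_{d_j}v_{j-1}$, where
$$
B_s=e^{-s}G_s,\qquad (G_sv)(x)=\int_0^{\min(x+s,T)}v(x')\,dx'.
$$
On $L^2[0,T]$, the map $s\mapsto G_s$ is strongly continuously differentiable. Its derivative is the contraction $v\mapsto v(x+s)\mathbf 1[x+s<T]$. In particular, the map is Lipschitz in operator norm.

Jentzsch's theorem [12] states that an integral operator with a continuous, strictly positive kernel on $[0,T]^2$ has a positive, algebraically simple eigenvalue that exceeds all others in modulus, with a positive eigenfunction. It applies to $G_{T_0}^m$ when $m\ge2$ and $mT_0>T$. The same conclusion follows for $G_{T_0}$. Denote its leading eigenvalue and eigenfunction by $\rho$ and $\phi$. Then
$$
S_{exact}=e^{T_0}/\rho,\qquad \rho\,\phi'(x)=\phi(x+T_0)\mathbf 1[x<T-T_0]. \tag{9}
$$
The adjoint eigenfunction is $\psi(x)=\phi(T-x)$. Normalize so that $\pi=\phi\psi$ is a probability density. It is symmetric about $T/2$.

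The function $\phi$ is a uniform limit of multiples of $G_{T_0}^m1$. Taking a primitive preserves log-concavity [14], as do translation and restriction to an interval. Thus $\phi$ and $\pi$ are log-concave, and $\ell=\phi'/\phi$ is non-increasing. By (9), $\ell$ is positive before $T-T_0$ and zero afterwards.

An isolated simple eigenvalue and its spectral projection vary continuously under perturbations in norm, and the gap to the remaining spectrum persists [13]. Pairing the eigenvalue equation for $G_s$ with $\psi$ and letting $s\to T_0$ gives $\partial_{T_0}\ln\rho=\int\ell\pi$. This derivative is continuous in $T_0$.

Scaling gives $\rho=T_0\rho_1(\eta)$ for a function $\rho_1$. Consequently,
$$
\Theta\equiv T_0\int\ell\pi=1-\frac{d\ln\rho_1}{d\ln\eta} \tag{10}
$$
is a continuous function of $\eta$ alone. It vanishes for $\eta\le1$, and $\chi=\Theta/T_0-1$.

#### Monotonicity in the Overlap

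Equation (9) and a shift of variable give $\int x\phi\psi'=-\int(x+T_0)\phi'\psi$. Integrating $(x\pi)'$ over $[0,T]$, and using $\pi(T)=\pi(0)$, we find
$$
\Theta=1-T\pi(0). \tag{11}
$$

Fix $T_0$, let $\tilde T>T\ge T_0$, and mark quantities for $\tilde T$ with a tilde. We use the likelihood-ratio order [15]. For non-negative functions on the line, write $f\preceq g$ if $f(x)g(y)\ge f(y)g(x)$ whenever $x<y$.

This relation is preserved by common translations and by multiplying ordered pairs together. Integrating its defining inequality shows that it is also preserved by $f\mapsto\int_{-\infty}^xf$ and by $f\mapsto\int_x^\infty f$. Start from $\mathbf 1_{[0,T]}\preceq\mathbf 1_{[0,\tilde T]}$, and iterate the two operators and their adjoints. In the limit, $\phi\preceq\tilde\phi$ and $\psi\preceq\tilde\psi$. Hence $\pi(x)/\pi(0)\le\tilde\pi(x)/\tilde\pi(0)$ on $[0,T]$.

The density $\tilde\pi$ is symmetric and log-concave, so it is non-decreasing on $[0,\tilde T/2]$. It increases strictly near $0$, where its logarithmic derivative $\tilde\ell(x)-\tilde\ell(\tilde T-x)$ is positive. Therefore
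$$
\frac1{2T\pi(0)}=\int_0^{1/2}\frac{\pi(Tz)}{\pi(0)}\,dz
\le\int_0^{1/2}\frac{\tilde\pi(Tz)}{\tilde\pi(0)}\,dz
<\int_0^{1/2}\frac{\tilde\pi(\tilde Tz)}{\tilde\pi(0)}\,dz
=\frac1{2\tilde T\tilde\pi(0)}.
$$
By (11), $\Theta$ is strictly increasing on $[1,\infty)$ and is less than one.

Pairing the inequality $G_{T_0}e^{x/T_0}\le eT_0e^{x/T_0}$ with $\psi$ gives $\rho_1\le e$. If $\Theta$ had a limit below one, (10) would make $\rho_1$ unbounded. Hence $\Theta\to1$.

#### Accumulation of Jitter

Let $d_j=T_0+\sigma\xi_j$ and $\lambda=e^{-T_0}\rho$, and let $B'$ be the strong derivative of $B_s$ at $T_0$. Then
$$
B'\phi=\lambda(\ell(x)-1)\phi,\qquad (B')^*\psi=\lambda(\ell(T-x)-1)\psi.
$$
As $\sigma\to0$, the operator $\bar B=\mathbb EB_d$ tends to $B_{T_0}$ in norm. Also, $\sigma^{-1}\mathbb E[\xi B_d]$ is uniformly bounded and tends strongly to $B'$.

Let $\bar\lambda$ be the leading eigenvalue of $\bar B$. By persistence of the spectral gap, $(\bar B/\bar\lambda)^m$ tends in norm to the projection $v\mapsto\langle\psi,v\rangle\phi$ as $m\to\infty$ and $\sigma\to0$ jointly.

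Up to a constant, $Z=\langle c,B_{d_n}\cdots B_{d_1}v_0\rangle$, where $\langle c,\phi\rangle$ and $\langle\psi,v_0\rangle$ are positive. By independence, in the joint limit $\sigma\to0$ and $\min(j,n-j)\to\infty$,
$$
\frac{\mathbb E[\xi_jZ]}{\sigma\,\mathbb EZ}\to\int(\ell-1)\pi=\chi,
$$
$$
\frac{\mathbb E[\xi_j\xi_{j+1}Z]}{\sigma^2\,\mathbb EZ}\to\chi^2+\operatorname{Cov}_\pi\big(\ell(x),\ell(T-x)\big).
$$
If $\chi=0$, then $\eta>1$. The covariance equals
$$
\frac12\iint\big(\ell(x)-\ell(y)\big)\big(\ell(T-x)-\ell(T-y)\big)\pi(x)\pi(y)\,dx\,dy.
$$
The integrand is non-positive, and it is negative for $x$ near $0$ and $y$ near $T$. So the two limits cannot both vanish.

The variables $1$, $\xi_j$ and $\xi_j\xi_{j+1}$ form an orthonormal system. Apply Bessel's inequality, keeping the indices $n/4\le j\le3n/4$. There are constants $C,\sigma_0,n_0>0$ such that, for all $\sigma\le\sigma_0$ and $n\ge n_0$,
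$$
\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\ge
\begin{cases}Cn\sigma^2,&\chi\ne0,\\ Cn\sigma^4,&\chi=0.\end{cases}
$$
Since $F\ge1/2$ requires the left side to be at most one, this proves Theorem 3. ∎
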